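\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Random Deletion Is a Nearly Optimal Worst-Case Relevance Filter for Proofs of Length $N^\theta$, Unless NP $=$ RP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Random Deletion as a Relevance Filter}
\institute{}
\maketitle

\begin{abstract}
A relevance filter discards axioms from a knowledge base while keeping enough of them to prove a given goal. If there are $N$ axioms and the goal has a resolution proof of length $k$, one can discard about $N/(3k)$ axioms at random and probably keep the proof. We show that, in the worst case, this is nearly the best that can be done efficiently. For any fixed $0<\theta<1$ and $\eps>0$, with $k=N^\theta$, no polynomial time filter can discard $N^{1+\eps}/k$ axioms unless P $=$ NP, or NP $=$ RP if the filter is randomized. This holds for propositional clauses with at most three literals and at most three occurrences of each atom, and even if the filter may destroy every short proof. If there are one-way functions secure against circuits, it also holds on average for polynomial size filters trained without limit on a fixed knowledge base. The construction further shows that the minimum number of lines in a Frege or extended Frege proof of a tautology of length $M$ is NP-hard to approximate within $M^{1-\eps}$.
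\end{abstract}

\section{Introduction}

A proof from a large knowledge base often uses only a tiny part of it, and theorem provers rely on filters to remove the rest. Plaisted \cite{Pla19} shows that alternating path relevance has a guarantee: a refutation of length $k$ implies that the clauses within distance $2k-2$ of the goal are already unsatisfiable. He leaves open the problem of justifying other relevance techniques theoretically. His bound on the number of selected clauses is exponential in $k$, so it says nothing once $k$ is much larger than the logarithm of the size of the knowledge base. One would like to know whether some other filter can make use of the fact that a proof is short.

Here we answer this, up to a factor $N^\eps$, for knowledge bases of $N$ axioms and proofs of length $k=N^\theta$, where $0<\theta<1$ is fixed. A filter that never looks at the axioms or the goal can discard $\lfloor N/(3k)\rfloor$ axioms and succeed with probability $2/3$. Unless NP $=$ RP, no polynomial time filter can do so for $N^{1+\eps}/k$ axioms on all inputs. For example, knowing that there is a proof of length $N^{0.01}$ does not enable one to discard one percent of the axioms.

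All that is asked of the filter is that the goal still follow from what it keeps. This is the source of the difficulty. One cannot simply encode an NP-complete problem so that solvable instances have short refutations and the others have none, since then NP would equal coNP. Unintended refutations must be present, and the task is to make all of them use almost every axiom.

We first construct a network of registers that has room for many partial solutions of a search problem, but only a few places for each one. We then add Horn clauses which switch off most of the network when a small fraction of them is removed. Finally, we give consequences for learned filters, for proofs of polylogarithmic length, and for Frege systems.

\subsection{Related Work}

Alternating path relevance is studied in \cite{PY03,Pla19}. Other filters use shared symbols \cite{MP09,HV11}, finite models \cite{Pud07}, or learning from earlier proofs \cite{Urb07,BCG24}. Our bounds apply to any such method when it is limited to polynomial time. Propositional clauses are ground first-order clauses, so first-order filters are included.

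Fellows, Szeider and Wrightson \cite{FSW06} show that detecting a refutation of length $k$, or an unsatisfiable subset of size $k$, is W[1]-complete. This does not rule out a filter that returns many more than $k$ clauses. Umans \cite{Uma99} obtains polynomial factor hardness for $\Sigma_2^p$ minimization problems, such as removing redundant terms from a formula. There is no promise of a short proof in those problems. The use of expanding graphs to enlarge a gap in Section \ref{sec:guards} is in the spirit of his use of dispersers.

Alekhnovich, Buss, Moran and Pitassi \cite{ABMP01} show that minimum proof length is NP-hard to approximate within $2^{\log^{1-o(1)}M}$ on inputs of length $M$, in many systems including Frege and extended Frege. They reduce from minimum monotone satisfying assignment, whose parameterized approximability is studied in \cite{Mar13,GLRZ26}. Theorem \ref{thm:frege} raises their factor to $M^{1-\eps}$ for the number of lines, and reuses their argument that a proof with few lines depends on few subformulas.

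Atserias and M\"uller \cite{AM20} show that resolution length is NP-hard to approximate within any polynomial. Their formulas, which build on those of Pudl\'ak \cite{Pud03}, say that an exhaustive search fits into too little space. A solution of the search problem gives a polynomial size refutation, while in its absence the formula looks locally satisfiable. Expanders have been placed between the layers of such formulas, for example in \cite{CRGS26}. Section \ref{sec:network} borrows this general idea. However, their short refutations range over the whole search space described by the formula, and their lower bound is on length. We need refutations that use very few of the clauses, and a lower bound on the number of clauses used. Making addresses depend on the contents of registers provides both. The hash functions used for this are those of Guruswami, Umans and Vadhan \cite{GUV09}.

\section{Terminology}

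All clauses are propositional. The {\em length} of a resolution refutation is the number of clauses in it, including the input clauses that it uses. A set of clauses is {\em sparse} if every clause has at most three literals and every atom occurs in at most three clauses.

A {\em problem} is a pair $(A,U)$, where $A$ is a satisfiable set of clauses called {\em axioms} and $U$ is a set of {\em goal clauses}. Thus $U$ is a set of support for $A\cup U$. The problem is sparse if $A\cup U$ is, and a refutation of the problem is a refutation of $A\cup U$. We write $N$ for $|A|$.

A subset $T$ of $A$ is {\em sufficient} if $T\cup U$ is unsatisfiable, and it {\em discards} $|A\setminus T|$ axioms. A {\em filter} is an algorithm that is given a problem and returns a subset of its axioms.

A {\em search relation} is a polynomial time predicate $Q(w,x)$ on pairs of binary strings of equal length. If $Q(w,x)$ holds then $x$ is a {\em solution} of $w$. For example, $w$ may encode a formula and $x$ a satisfying assignment, padded to the length of $w$.

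A clause $D$ {\em follows by unit propagation} from a set of clauses if making the literals of $D$ false and propagating units falsifies a clause of the set. We use the following standard fact. If $m$ atoms are propagated, then resolving the falsified clause with the reasons for these atoms, in reverse order, derives a subset of $D$ in at most $m$ steps.

\section{Bounds on the Number of Discarded Axioms}

We begin with what filters can do. The first statement is the branching factor argument of \cite{Pla19}, specialized to sparse problems.

\begin{proposition}\label{prop:paths}
If a sparse problem has a refutation of length $k\ge2$, then alternating path relevance selects a sufficient set of at most $16^k|U|$ axioms.
\end{proposition}

\begin{proof}
By \cite{Pla19}, the clauses on alternating paths that start in $U$ and have at most $2k-2$ clauses form an unsatisfiable set. A path can leave its first clause in at most six ways and each later clause in at most four ways. Hence at most $4^{2k-2}|U|$ clauses are reached. \qed
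\end{proof}

\begin{proposition}\label{prop:random}
If a problem has a refutation of length at most $k$, then discarding a uniformly random set of $\lfloor N/(3k)\rfloor$ axioms leaves a sufficient set with probability at least $2/3$.
\end{proposition}

\begin{proof}
The refutation uses at most $k$ axioms, and each is discarded with probability at most $1/(3k)$. \qed
\end{proof}

The main theorem says that doing slightly better than this is as hard as an arbitrary search problem. It involves no complexity assumption.

\begin{theorem}\label{thm:main}
Let $Q$ be a search relation, $0<\theta<1$ and $\eps>0$. For all sufficiently large $n$ there are a set $A_n$ of $N\ge n$ axioms and, for each $w\in\{0,1\}^n$, a set $U_w$ of $n+1$ unit clauses, such that $(A_n,U_w)$ is a sparse problem. These sets can be constructed in time polynomial in $n$ and have the following properties.
\begin{enumerate}
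\item[(a)] Given $w$ and a solution of $w$, one can compute in polynomial time a refutation of $(A_n,U_w)$ of length at most $N^\theta$.
\item[(b)] Given $w$ and a sufficient set for $(A_n,U_w)$ that discards at least $N^{1-\theta+\eps}$ axioms, one can compute in polynomial time a solution of $w$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Fix $0<\theta<1$ and $\eps>0$. Suppose a polynomial time filter returns a sufficient set discarding at least $N^{1-\theta+\eps}$ axioms on every sparse problem that has $N$ sufficiently large and a refutation of length at most $N^\theta$. Then $\mathrm{P}=\mathrm{NP}$. If a randomized polynomial time filter does this with at least inverse polynomial probability, then $\mathrm{NP}=\mathrm{RP}$.
\end{corollary}

\begin{proof}
Let $Q$ be the search relation for satisfiability. Given $w$, run the filter on $(A_n,U_w)$ and then the algorithm of (b), each for its allotted time. Accept if the result is a solution of $w$. An unsatisfiable formula is never accepted. For a satisfiable one the filter's guarantee applies, by (a). In the randomized case, repeat polynomially many times. \qed
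\end{proof}

The next three sections prove Theorem \ref{thm:main}.

\section{Hashing}

Fix $Q$ and an integer constant $c\ge2$ such that $Q$ has circuits of size at most $n^c$ for large $n$, constructible in polynomial time. Let $\ell$ be an integer with $1\le\ell\le n$, let $\beta$ be the least power of two that is at least $8n^3$, and put
\[
q=\beta^c,\qquad h=\beta^{c-1},\qquad K=h^\ell,\qquad \rho=\log_2K+1 .
\]
Throughout, $n$ is sufficiently large in terms of the constants that have been fixed. A constant hidden by $O(\cdot)$ in an exponent of $q$ is absolute. In particular, it does not depend on $c$ or $\ell$.

Let $E$ be an irreducible polynomial of degree $d$ over $\F_q$. The field and $E$ can be found deterministically in polynomial time \cite{Sho90}. For a polynomial $f$ of degree less than $d$, let $f_i=f^{h^i}\bmod E$. For $y\in\F_q$ and $j\ge0$ define
\[
H_j(f,y)=(f_0(y),\dots,f_{j-1}(y))\in\F_q^j .
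\]
Note that $H_j(f,y)$ is a prefix of $H_{j+1}(f,y)$. Also, because $h$ is a power of two, $H_j(f,y)$ is an $\F_2$-linear function of $f$.

\begin{theorem}[{\cite[Theorem 3.3]{GUV09}}]
If $j\ge1$ and $B$ is a set of at most $h^j$ polynomials over $\F_q$ of degree less than $d$, then
\[
\sum_{y\in\F_q}|\{H_j(f,y):f\in B\}|\ \ge\ \bigl(q-(d-1)(h-1)j\bigr)|B| .
\]
\end{theorem}

Write $H_j(B,y)$ for the set in this sum. We only use $d,j\le n$. Since $n^2h\le q/(8n)$, the bound then gives
\begin{equation}\label{eq:exp}
\frac1q\sum_{y\in\F_q}|H_j(B,y)|\ \ge\ \Bigl(1-\frac1{8n}\Bigr)|B| .
\end{equation}

To hash a binary string $p$ of length at most $n$, take $d=n$ and regard $p$ as the list of coefficients of a polynomial. The empty string gives the zero polynomial. A {\em tag} is a pair $t=(r,y)$ with $1\le r\le\rho$ and $y\in\F_q$, and $H_j(p,t)$ means $H_j(p,y)$.

\begin{lemma}\label{lem:tags}
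Let $Z$ be a set of at most $K$ binary strings of the same length $i\le n$. For each $j$ with $1\le j\le\ell$, suppose two partitions of $Z$ into blocks of size at most $h^j$ are given, and call their blocks $j$-blocks. In time polynomial in $q^\ell$ one can assign tags to the strings so that, whenever distinct $p,p'$ lie in a common $j$-block and have the same tag $t$, we have $H_j(p,t)\ne H_j(p',t)$.
\end{lemma}

\begin{proof}
We use repeated halving, a familiar device in matching with extractors (see \cite{MRS11}). In round $r$, restrict the partitions to the set $Z'$ of strings not yet tagged. Say that $p$ {\em collides} at $y$ if, for some $j$, another string $p'$ in a $j$-block with $p$ has $H_j(p',y)=H_j(p,y)$.

A $j$-block $B$ accounts for at most $2(|B|-|H_j(B,y)|)$ colliding strings. By (\ref{eq:exp}), the average of this quantity over $y$ is at most $|B|/(4n)$. There are at most $2n$ partitions, so for some $y$ at most $|Z'|/2$ strings collide. Find such a $y$ by trying all values, and give the tag $(r,y)$ to the strings that do not collide. After $\rho$ rounds no string is left. \qed
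\end{proof}

\section{A Network of Registers}\label{sec:network}

The clauses of this section say that a search for a solution of $w$ is carried out in a network of registers and fails. Each partial solution is stored at an address determined by its hash value. When it is extended by one bit, it moves to its new address by exchanging one coordinate at a time. Each node has a guard atom, and the search need not continue from a node whose guard is false.

\subsection{The nodes}

There is a {\em root}, of phase $0$. The other nodes are the tuples
\[
v=(i,j,b,s,a,t,a'),
\]
where $1\le i\le n$ is the {\em phase}, $0\le j\le\ell$, $b$ is a bit, $s$ and $t$ are tags, $a\in\F_q^{\ell-j}$ and $a'\in\F_q^j$. The node is {\em terminal} if $i=n$ and $j=\ell$. The number of nodes is $1+2n(\ell+1)\rho^2q^{\ell+2}$, which lies between $q^\ell$ and $q^{\ell+3}$.

Let $p^-$ denote the string $p$ without its last bit. A string $p$ of length $i$ {\em fits} $v$ if its last bit is $b$ and
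\[
H_{\ell-j}(p^-,s)=a,\qquad H_j(p,t)=a' .
\]
For given $p,j,s,t$ there is exactly one such node, denoted by $v(p,j,s,t)$.

Every node that is not terminal has one or two {\em exit sets}. Their members are its {\em successors}.
\begin{itemize}
\item If $j<\ell$, there is one exit set. It consists of the $q$ nodes obtained by increasing $j$ by one, removing the last coordinate of $a$, and appending any element of $\F_q$ to $a'$.
\item If $j=\ell$ and $i<n$, there is an exit set for each bit $b'$. It consists of the nodes $(i+1,0,b',t,a',t',())$, where $t'$ is any tag.
\item The root has an exit set for each bit $b'$. It consists of the nodes $(1,0,b',t_0,0^\ell,t',())$, where $t'$ is any tag and $t_0$ is a fixed tag.
\end{itemize}
Each node has at most $2\rho q$ successors and at most $2\rho q$ predecessors.

\subsection{The clauses}

A node $v$ of phase $i$ has a {\em register} of atoms $r_{v,1},\dots,r_{v,n+i}$. It also has atoms $o_v$ (occupied), $g_v$ (the {\em guard}), $e_v$ (enabled), and $m_{v,v'}$ (move) for each successor $v'$. Its clauses are as follows.
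\begin{enumerate}
\item The clause $\neg o_v\vee\neg g_v\vee e_v$.
\item For each exit set $W$, the clause $\neg e_v\vee\bigvee_{v'\in W}m_{v,v'}$.
\item For each successor $v'$, the clauses expressing $m_{v,v'}\to o_{v'}$ and $m_{v,v'}\to(r_{v,\mu}\leftrightarrow r_{v',\mu})$ for $\mu\le n+i$. If $v'$ has phase $i+1$ and bit $b'$, also the clause saying that $m_{v,v'}$ implies $r_{v',n+i+1}=b'$.
\item If $v$ is not the root, the usual defining clauses of a circuit of binary gates and negations, with a new atom for each gate, and a clause saying that $o_v$ implies its output. The circuit reads the register as a string $wp$ with $|w|=n$. It accepts if $p$ fits $v$ and, in case $v$ is terminal, $Q(w,p)$ is false.
\end{enumerate}
Fitting a node is a system of at most $\ell\log_2q+1$ linear equations over $\F_2$ in at most $n$ bits. Therefore the circuits have size $O(q)$. The goal $U_w$ consists of $n+1$ unit clauses saying that the root is occupied and its register contains $w$.

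These clauses are made sparse in the standard way \cite{Tov84}. First split each long clause of type 2 into a chain of clauses of at most three literals, using new atoms. Then, for each atom with more than one occurrence, give each occurrence its own copy and join the copies by a cycle of implications. Occurrences in $U_w$ are included here. The guards occur only once and are not affected.

Let $P$ be the resulting set without the goal clauses. It does not depend on $w$. Every model of the original clauses gives a model of the new ones with the same guard values. Unit propagation is also preserved, since a value given to any copy spreads around its cycle. Thus we may continue to argue with the original clauses, identifying each atom with one of its copies.

Each node accounts for $q^{O(1)}$ atoms and clauses after this conversion. Hence $|P|\le q^{\ell+O(1)}$, and $P$ can be constructed in time polynomial in $q^\ell$. For any values of the guards, $P$ can be satisfied by making all $o_v$, $e_v$ and $m_{v,v'}$ false and evaluating the circuits on arbitrary register contents.

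\subsection{Short refutations}

\begin{lemma}\label{lem:short}
Given a solution $x$ of $w$, one can compute a refutation of length $q^{O(1)}$ from $P\cup U_w$ and at most $q^3$ unit clauses $g_v$, in time polynomial in $q^\ell$.
\end{lemma}

\begin{proof}
Let $x^i$ be the prefix of $x$ of length $i$. Call a node of phase $i$ {\em good} if it is the root or $x^i$ fits it. There are $1+n(\ell+1)(\rho q)^2\le q^3$ good nodes, and only their guards will be used.

For a node $v$ of phase $i$, let $D_v$ be the clause saying that $v$ is unoccupied or its register differs from $wx^i$. We derive a subset of $D_v$ for every good node and every successor of a good node, treating successors first.

Suppose $v$ is not good or is terminal. Then its circuit rejects $wx^i$, so $D_v$ follows by unit propagation from the clauses of type 4.

Suppose $v$ is good and not terminal. Let $W$ be its exit set, choosing the one for the next bit of $x$ if there are two. For each $v'\in W$, the clause $D_v\vee\neg m_{v,v'}$ follows by unit propagation from the clauses of type 3 and $D_{v'}$. From these clauses, $g_v$, and the clauses of types 1 and 2, the clause $D_v$ follows by unit propagation.

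Finally, $U_w$ contradicts the clause $D_v$ of the root. Having subsets of the stated clauses can only make a conflict occur earlier. There are $q^{O(1)}$ applications of unit propagation. Each involves only the atoms of one node and its successors, so it takes $q^{O(1)}$ resolution steps. \qed
\end{proof}

\subsection{Models when few guards are true}

\begin{lemma}\label{lem:model}
Given $w$ and a set $\Gamma$ of at most $K/2$ nodes, one can compute in time polynomial in $q^\ell$ either a solution of $w$, or a model of $P\cup U_w$ in which $g_v$ is true exactly for $v\in\Gamma$.
\end{lemma}

\begin{proof}
We construct sets $X_i\subseteq\{0,1\}^i$ of size at most $K/2$, with a tag $\tau(p)$ for each string, so that the following holds.
\begin{quote}
$(*)$ For every $0\le j\le\ell$, every tag $t$ and every $a\in\F_q^j$, at most $h^{\ell-j}$ strings $p\in X_i$ have $\tau(p)=t$ and $H_j(p,t)=a$.
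\end{quote}
If the root is in $\Gamma$, let $X_0$ consist of the empty string, with tag $t_0$. Otherwise let $X_0$ be empty.

Given $X_{i-1}$, let $Z_i$ consist of the extensions of its members by one bit. Then $|Z_i|\le K$. For each $1\le j\le\ell$ define two partitions of $Z_i$. The first groups the strings $p$ according to their last bit, the tag $\tau(p^-)$, and the value $H_{\ell-j}(p^-,\tau(p^-))$. Its blocks have size at most $h^j$ by $(*)$. The second is any partition into at most $h^{\ell-j}$ blocks of size at most $h^j$. Assign tags to $Z_i$ by Lemma \ref{lem:tags}.

The {\em route} of $p\in Z_i$ consists of the nodes
\[
v_j(p)=v(p,j,\tau(p^-),\tau(p)),\qquad 0\le j\le\ell .
\]
Different strings have disjoint routes. Indeed, suppose $v_j(p)=v_j(p')$. If $j\ge1$, then $p$ and $p'$ lie in the same block of the first partition, have the same tag, and have the same value of $H_j$, so $p=p'$. If $j=0$, then $p^-$ and $p'^-$ have the same tag and the same value of $H_\ell$, so they are equal by $(*)$. The last bits also agree, so again $p=p'$.

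Let $X_i=\{p\in Z_i:v_\ell(p)\in\Gamma\}$. Since routes are disjoint, $|X_i|\le|\Gamma|\le K/2$. For $j\ge1$, each block of the second partition contributes at most one string to the count in $(*)$. For $j=0$ the bound is $K$. Thus $(*)$ holds for $X_i$.

If $Z_n$ contains a solution of $w$, return it. Otherwise define an interpretation as follows. The root is occupied and contains $w$. For $p\in Z_i$, all nodes on the route of $p$ are occupied and contain $wp$. All other nodes are unoccupied and contain zeros. The guards are as prescribed, $e_v$ is $o_v\wedge g_v$, and the gates have their computed values. The true move atoms are
\begin{itemize}
\item those from $v_j(p)$ to $v_{j+1}(p)$, for $p\in Z_i$ and $j<\ell$, and
\item those from $v_\ell(p^-)$ to $v_0(p)$, for $p\in Z_i$, where $v_\ell(p^-)$ means the root if $i=1$.
\end{itemize}
These are moves to successors, by the prefix property of $H_j$ and the definition of the exit sets.

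The goal and the clauses of types 1 and 3 hold by construction. An enabled node before the end of a route has a move along that route. An enabled nonterminal node at the end of a route, or the enabled root, holds $wp$ for some $p\in X_i$, and so has a move into each of its two exit sets. Hence the clauses of type 2 hold. Every string fits the nodes of its route, and no member of $Z_n$ is a solution, so the clauses of type 4 hold. \qed
\end{proof}

\section{Making Almost Every Axiom Necessary}\label{sec:guards}

We now supply Horn clauses from which the guards can be derived. A single guard will need few of these clauses, but any set of more than $K/2$ guards will need almost all of them.

In this section $\ell=c^2$, so that $K=q^{\ell-c}$. Put $u=\ell+3$, and let $L\ge1$ be another integer constant.

\subsection{A layered graph}

\begin{lemma}\label{lem:graph}
In time polynomial in $n$ one can construct a graph with levels $V_0,\dots,V_{L+1}$, whose edges join parents in one level to children in the next, with the following properties.
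\begin{enumerate}
\item[(i)] $|V_0|=q^u$, and $|V_j|=q^{u+(j-1)c}$ for $j\ge1$.
\item[(ii)] Every vertex has at most $q^{O(c)}$ neighbors, and every vertex outside $V_0$ has a parent. For $1\le j\le L$, every vertex of $V_j$ has exactly $q^{c+1}$ children.
\item[(iii)] If $\Gamma\subseteq V_0$ and $|\Gamma|>K/2$, then for every $j\ge1$ fewer than $K$ vertices of $V_j$ are not descendants of $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V_0$ and $V_1$ be copies of $\F_q^u$. Consider the random walk on $\F_q^u$ that adds $\lambda(1,y,\dots,y^{u-1})$ for uniform $\lambda,y\in\F_q$. This is a standard small bias construction \cite{AGHP92}. Its eigenvectors are the additive characters. The eigenvalue for the character indexed by $a\ne0$ is the probability that $\sum_i a_iy^i=0$, which is at most $u/q\le q^{-1/2}$.

Put $m=2c+7$. Join a vertex of $V_0$ to the vertices of $V_1$ that the walk can reach from it in $m$ steps. This gives each vertex of either level between $1$ and $q^{2m}$ neighbors in the other. Let $B\subseteq V_1$ be the set of vertices with no parent in $\Gamma$. The expander mixing lemma for the $m$-step walk gives $|\Gamma||B|/q^u\le q^{-m/2}\sqrt{|\Gamma||B|}$. Thus
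\[
|\Gamma||B|\le q^{2u-m}=K^2/q,
\]
and so $|B|<K$.

For $1\le j\le L$, identify $V_{j+1}$ with the polynomials over $\F_q$ of degree less than $d=u+jc$. Here $d\le n$, since $n$ is large. For each $y$, the $\F_2$-linear map $f\mapsto H_\ell(f,y)$ has a kernel with at least $q^{d-\ell}\ge q^{c+1}$ elements. Choose an $\F_2$-subspace $M_y$ of this kernel with exactly $q^{c+1}$ elements. There are $q^{d-c}=|V_j|$ pairs consisting of an element $y$ and a coset of $M_y$. Identify them with the vertices of $V_j$ in any way, and let the children of a pair be the members of its coset. Each member of $V_{j+1}$ then has $q$ parents. This proves (i) and (ii).

Polynomials with different values of $H_\ell(\cdot,y)$ lie in different cosets of $M_y$. By (\ref{eq:exp}), any $K$ vertices of $V_{j+1}$ therefore have at least $K$ parents in all. If a vertex is not a descendant of $\Gamma$, then neither is any of its parents. So (iii) for $V_j$ implies (iii) for $V_{j+1}$. \qed
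\end{proof}

\subsection{The Horn clauses}

Identify the nodes of the network with distinct vertices of $V_0$, which is possible since there are at most $q^u$ nodes. Order the children and the parents of each vertex.

Suppose $v$ has $\mu$ children and $\nu$ parents, where we take $\nu=1$ for $v\in V_0$. Give $v$ the atoms $z_{v,0},\dots,z_{v,\mu+\nu}$. The last $\nu$ of these are its {\em outputs}, assigned to its parents in order. If $v$ is a node of the network, its one output is identified with $g_v$. The {\em chain} of $v$ consists of the clauses
\[
\begin{array}{ll}
z_{v,0}, & \\
z_{v,i-1}\wedge z'_i\to z_{v,i} & \quad(1\le i\le\mu),\\
z_{v,i-1}\to z_{v,i} & \quad(\mu<i\le\mu+\nu),
\end{array}
\]
where $z'_i$ is the output of the $i$th child of $v$ that is assigned to $v$. Each chain has at most $q^{O(c)}$ clauses. Let $F$ be the union of the chains, and put
\[
A_n=P\cup F .
\]
An atom of $F$ occurs in the clause that derives it, possibly in the next clause of its chain, and in at most one other clause. Therefore $A_n\cup U_w$ is sparse. The only atoms shared by $P$ and $F$ are the guards. So $A_n$ is satisfiable, with all atoms of $F$ true. It can be constructed in time polynomial in $n$, and
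\begin{equation}\label{eq:N}
N=|A_n|\ \ge\ |V_{L+1}|\ \ge\ q^{c^2+Lc}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

Suppose $x$ is a solution of $w$. By Lemma \ref{lem:graph}(ii), a vertex of $V_0$ has at most $q^{(c+1)L+O(c)}$ descendants. Its output follows by unit resolution from its own chain and theirs. Lemma \ref{lem:short} needs at most $q^3$ guards. Hence one can compute a refutation of $A_n\cup U_w$ of length at most
\begin{equation}\label{eq:k}
q^{(c+1)L+O(c)} .
\end{equation}

Now let $T\subseteq A_n$ be sufficient. Compute the least model $J$ of the Horn set $T\cap F$, and let $\Gamma$ be the set of nodes whose guards are true in $J$.

Suppose $|\Gamma|\le K/2$, and apply Lemma \ref{lem:model}. If it returned a model, that model would agree with $J$ on the guards, and together they would satisfy $T\cup U_w$. Since $T$ is sufficient, it returns a solution of $w$.

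Suppose instead that $|\Gamma|>K/2$. Every atom of $F$ is the conclusion of exactly one clause of $F$. If the atom is true in $J$, then that clause is in $T$ and its hypotheses are true in $J$. Consequently, if some output of $v$ is true in $J$, then so is the output assigned to $v$ by each child of $v$. By induction, every descendant of $\Gamma$ has a true output. Moreover, if the last parent of $v$ is a descendant of $\Gamma$, then the last output of $v$ is true, and the whole chain of $v$ is in $T$.

Thus a vertex whose chain is not contained in $T$ either lies in $V_0\cup V_1$, or is a child of a vertex in $V_1\cup\dots\cup V_L$ that is not a descendant of $\Gamma$. By Lemma \ref{lem:graph} there are at most $2q^u+LKq^{c+1}$ such vertices. Even if all of $P$ is discarded,
\begin{equation}\label{eq:d}
|A_n\setminus T|\ \le\ |P|+(2q^u+LKq^{c+1})\,q^{O(c)}\ \le\ q^{c^2+O(c)} .
\end{equation}

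It remains to choose $c$ and $L$. Take $\theta'$ with $\max(0,\theta-\eps)<\theta'<\theta$, and let $L=\lceil c\theta'/(1-\theta')\rceil$. As $c$ tends to infinity,
\[
\frac{(c+1)L+O(c)}{c^2+Lc}\to\theta',\qquad \frac{c^2+O(c)}{c^2+Lc}\to1-\theta' .
\]
Fix $c$ so large that the first ratio is less than $\theta$ and the second is less than $1-\theta+\eps$. By (\ref{eq:N}), the bound (\ref{eq:k}) is at most $N^\theta$, which proves (a). The bound (\ref{eq:d}) is less than $N^{1-\theta+\eps}$. So a sufficient set that discards at least this many axioms has $|\Gamma|\le K/2$, which proves (b). \qed

\section{Other Consequences}

\subsection{Filters that learn}

A practical filter may be tuned to one knowledge base, and may only need to succeed on typical goals. The axioms $A_n$ do not depend on the goal, so Theorem \ref{thm:main} covers this situation too.

Call a polynomial time, length preserving function $f$ {\em one-way} if every family of polynomial size circuits finds a preimage of $f(x)$, for uniform $x\in\{0,1\}^n$, with probability $n^{-\omega(1)}$.

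\begin{theorem}
Assume that a one-way function exists, and fix $0<\theta<1$ and $\eps>0$. There are polynomial time constructible knowledge bases $A_n$, and a polynomial time procedure that samples a goal $U$ together with a refutation of the sparse problem $(A_n,U)$ of length at most $N^\theta$, with the following property. Every family of polynomial size circuits, given a sampled goal, returns a sufficient set discarding at least $N^{1-\theta+\eps}$ axioms with probability only $n^{-\omega(1)}$.
\end{theorem}

\begin{proof}
Let $Q(w,x)$ mean $f(x)=w$. Choose $x$ uniformly, and output $U_{f(x)}$ with the refutation from Theorem \ref{thm:main}(a). By part (b), a polynomial size circuit for the filter gives a polynomial size circuit that inverts $f$ with at least the same probability. \qed
\end{proof}

The circuit may depend in any way on $A_n$ and on any number of independently sampled goals and proofs. Only the size of the trained filter is restricted.

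\subsection{Very short proofs}

For sparse problems with few goal clauses, Proposition \ref{prop:paths} discards nearly everything when $k\le\frac18\log_2N$. The next result shows that this range cannot be extended to all powers of $\log N$. It assumes the exponential time hypothesis \cite{IP01}, which says that for some $\delta>0$, 3-SAT on $m$ atoms cannot be decided in time $O(2^{\delta m})$.

\begin{theorem}\label{thm:polylog}
Assume the exponential time hypothesis. For every $0<\eps<1$ there is a constant $C$ such that no polynomial time filter returns a sufficient set of at most $N^{1-\eps}$ axioms on all sparse problems that have $N$ sufficiently large, at most $(\log N)^C$ goal clauses, and a refutation of length at most $(\log N)^C$.
\end{theorem}

\begin{proof}
Let $Q$ be the search relation for 3-SAT. Use Section \ref{sec:network} with $c>2/\eps$ and $\ell=\lceil n^{1/4}\rceil$, and let the axioms be $P$ together with all the unit clauses $g_v$. Then $q^\ell\le N\le q^{\ell+O(1)}$, so $N^{1-\eps}\le K/2$ for large $n$.

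If $w$ has a solution, Lemma \ref{lem:short} gives a refutation of length $q^{O(1)}$. This length and $|U_w|$ are at most $(\log N)^C$ for a suitable $C$. A sufficient set of at most $N^{1-\eps}$ axioms contains at most $K/2$ of the unit clauses $g_v$, so Lemma \ref{lem:model} turns it into a solution. The total time is $2^{O(n^{1/4}\log n)}$. A 3-SAT instance on $m$ atoms has an encoding of length $n=O(m^3\log m)$, so this time is $2^{o(m)}$. \qed
\end{proof}

\subsection{The number of lines in a Frege proof}

A Frege system is a sound and implicationally complete propositional calculus given by finitely many schematic axioms and rules. We assume its connectives include $\neg$, $\wedge$ and $\vee$. An extended Frege system also permits lines $p\leftrightarrow\psi$ that define new atoms $p$.

\begin{theorem}\label{thm:frege}
Fix a Frege or extended Frege system and $0<\eps<1/2$. Given a tautology of length $M$, it is NP-hard to distinguish the case that it has a proof with at most $M^\eps$ lines from the case that every proof has at least $M^{1-\eps}$ lines.
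\end{theorem}

\begin{proof}
Let $Q$ be the search relation for satisfiability, and use Section \ref{sec:network} with $\ell=c^2$. Let $S$ consist of $P$, $U_w$, all unit clauses $g_v$, and the clauses
\[
y_1,\quad \neg y_1\vee y_2,\quad\dots,\quad\neg y_{K-1}\vee y_K,\quad\neg y_K
\]
on new atoms. The last group makes $S$ unsatisfiable for every $w$. If $w$ has no solution, then every unsatisfiable subset of $S$ has more than $K/2$ clauses. This is because it contains either the whole last group or, by Lemma \ref{lem:model}, more than $K/2$ of the unit clauses $g_v$.

Write the negation of each clause as a {\em term} $l_1\wedge(l_2\wedge l_3)$, repeating literals if necessary. Let $\varphi$ be a balanced disjunction of these terms. It is a tautology whose length $M$ lies between $q^\ell$ and $q^{\ell+O(1)}$.

Suppose $w$ has a solution. For each clause $D$ of the refutation in Lemma \ref{lem:short}, derive $\varphi\vee D$, or $\varphi$ if $D$ is empty. For an input clause this takes $O(\log M)$ lines, going from its term up the balanced disjunction. For a resolvent it takes a number of lines polynomial in the widths of its parents. The total is $q^{O(1)}$.

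Suppose $w$ has no solution, and consider a proof of $\varphi$ with $s$ lines. Following \cite{ABMP01}, call a formula {\em active} if, in some inference, it is the instance of a nonatomic subformula of the schema being applied. An extension line is regarded here as an instance of the schema for $p\leftrightarrow\psi$. There are $O(s)$ active formulas.

Throughout the proof, replace every inactive term of $\varphi$ by $z\wedge\neg z$, where $z$ is new. No term is a proper subformula of another, so the active terms are unchanged. In any inference, a replaced formula lies within a formula substituted for a schematic variable. The result is therefore again a proof. By soundness, the disjunction of the active terms is a tautology. Their clauses form an unsatisfiable subset of $S$, so $s=\Omega(K)=\Omega(q^{c^2-c})$.

For $c$ large enough in terms of $\eps$, the two bounds are at most $M^\eps$ and at least $M^{1-\eps}$, respectively. \qed
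\end{proof}

\section{Discussion}

For sparse problems with few goal clauses, alternating path relevance discards almost all axioms when the proof length is a small multiple of $\log N$. Under the exponential time hypothesis, no polynomial time filter reduces the axioms to $N^{1-\eps}$ when the proof length is a large enough power of $\log N$. When the proof length is $N^\theta$, the number of axioms that can be efficiently discarded in the worst case has exponent exactly $1-\theta$, unless NP $=$ RP, and random deletion attains it.

The knowledge bases constructed here are artificial, and the results do not conflict with the practical success of relevance filters. They show that, under the stated assumptions, a justification of that success must use more than short proofs, short clauses, few occurrences of each symbol, and a supply of solved examples.

Two gaps remain. Theorem \ref{thm:polylog} does not cover proof lengths only slightly larger than $\log N$. Also, because of the factor $N^\eps$, the comparison with random deletion is informative only when the proof length is a power of $N$. It would be interesting to know whether discarding a fraction $k^{-1+\eps}$ of the axioms is hard already for polylogarithmic $k$.

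\end{document}
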